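\documentclass[onecolumn,11pt,aps,nofootinbib,tightenlines]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newcommand{\beq}{\begin{equation}}
\newcommand{\enq}{\end{equation}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the information variance and the Wolfowitz bounds for quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sharma and Warsi proposed to derive the strong converse for a quantum channel from the
condition that the largest information variance over $n$ channel uses is $o(n^2)$. We find
how large this variance is for every finite-dimensional memoryless channel, allowing inputs
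entangled across the uses. Its maximum over pure inputs is $(Q+\widehat Q)^2n^2/4+o(n^2)$,
where $Q$ and $\widehat Q$ are the quantum capacities of the channel and of its complement.
Over pure inputs, the condition therefore holds exactly when both capacities vanish. For
classical information the maximum is $C^2n^2/4+o(n^2)$, where $C$ is the classical capacity.
In contrast, the variance is $O(n)$ at every input that maximizes the $n$-letter coherent or
Holevo information. We then show that, at any fixed error in $(0,1)$, the logarithm of the
largest quantum (classical) code size at block length $n$ is within $O(\sqrt n)$ of the
coherent (Holevo) information of the same $n$ uses. No additivity is assumed, and the
constants depend only on the error and on the dimensions of a single channel use.
\end{abstract}

\maketitle

\section{Introduction}

Wolfowitz showed that $n$ uses of a discrete memoryless channel carry $nC+O(\sqrt n)$ nats
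at any fixed probability of error \cite{wolfowitz}. His converse can be proved with
Chebyshev's inequality. Given a codeword, the information density is a sum of $n$
independent terms, and so its variance is $O(n)$. Strassen later found the coefficient of
$\sqrt n$ \cite{strassen}.

Much of this survives for quantum channels when the codewords are product states
\cite{winter,ogawa,tomamichel-tan}, and for quantum information sent over some special
channels \cite{tbr}. For a general channel, the good inputs may be entangled across the
uses. The information density is then no longer a sum of independent terms, and the
dimension of the output bounds its variance only by $O(n^2)$.

Sharma and Warsi \cite{sw} isolated this difficulty. They introduced the largest
information variances $\cA_n^{(c)}$ and $\cA_n^{(q)}$ over $n$ uses, for classical and for
quantum information respectively, and gave $\cA_n^{(q)}/n^2\to0$ as a sufficient condition
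for the strong converse. We ask how large these quantities actually are, and which inputs
make the variance large.

The strong converse itself has since been settled by other methods. Kondra \emph{et al.}\
proved it for degradable and antidegradable channels \cite{kondra}. Cheng and Tomamichel
proved it for all finite-dimensional channels through the continuity of regularized
R\'enyi quantities at order one \cite{cheng-tomamichel}, and Beigi and Tomamichel gave an
approach through blowing-up lemmata \cite{beigi-tomamichel}. The closest result on the
variance is due to Wilde \cite{wilde}. He proved the bound $4n$ for pure inputs of finite
photon number to the pure-loss bosonic channel of transmissivity $1/2$.

Our answer is that the variance is governed by the position of the mean between its extreme
values. Let $Q_n$ and $\widehat Q_n$ be the largest coherent information of $n$ uses of the
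channel and of its complement. If a pure input has coherent information $J$ and information
variance $V$, then
\beq
\label{intro1}
\sqrt V\le\sqrt{(Q_n-J)(J+\widehat Q_n)}+10\,\ell\sqrt n ,
\enq
where $\ell$ is logarithmic in the dimensions of one channel use. The first term is the
Bhatia--Davis bound \cite{bhatia-davis} for a random variable confined to
$[-\widehat Q_n,Q_n]$. It is attained to leading order for every channel, and the erasure
channel shows that the second term is optimal up to a universal factor. A similar
inequality holds for classical information.

Thus the condition of Ref.~\cite{sw} fails for every channel of positive quantum capacity.
At an optimal input, however, the variance is $O(n)$ no matter how entangled that input is.
This leads to a two-sided Wolfowitz theorem for every finite-dimensional channel. At any
fixed error $\eps\in(0,1)$, the largest code sizes satisfy
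\beq
\label{intro2}
\log M^{(c)}(n,\eps)=\chi_n+O(\sqrt n),\qquad \log M^{(q)}(n,\eps)=Q_n+O(\sqrt n),
\enq
where $\chi_n$ is the Holevo information of $n$ uses. The usual coding theorems reach the
rate $Q_n/n$ by coding over many blocks of length $n$, whereas \eqref{intro2} says that one
block suffices. To our knowledge, \eqref{intro1} and \eqref{intro2} are new. We do not
determine the coefficient of $\sqrt n$, and $\chi_n$ and $Q_n$ remain multi-letter
quantities.

Our proofs use several earlier ideas. Bounding a R\'enyi quantity by the ordinary
information of a tilted state is the approach of Ref.~\cite{cheng-tomamichel}. For
\eqref{intro1} and \eqref{intro2}, continuity at order one is not enough, and we prove that
the loss is linear in the R\'enyi parameter. A bound on the variance of a conditional
entropy that is independent of the conditioning system appears in
Ref.~\cite{dupuis-fawzi}. We combine such a bound with an argument of the Efron--Stein type
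\cite{efron-stein}, and with the device of changing one channel use at a time
\cite{leung-smith}. Lipschitz continuity of conditional entropies in the angle between
states was studied for quantum-classical states in Ref.~\cite{liu}.

Section \ref{dens} treats the information density for the two tasks together. Sections
\ref{class} and \ref{quant} apply the results to classical and to quantum information, and
the latter ends with the erasure channel. The longer proofs are in the Appendix.

All systems are finite dimensional and logarithms are natural. Powers and logarithms of
positive matrices are taken on their supports. The marginal of a vector $\ket\Psi$ on a
system $Y$ is written $\Psi^Y$. We fix a channel $\cN^{A'\to B}$ with a Stinespring isometry
from $A'$ to $BE$, and put
\beq
\ell:=6+\log(|B||E|).
\enq
One may take $|E|\le|A'||B|$. The complementary channel has output $E$. The sequences
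$\chi_n$, $Q_n$ and $\widehat Q_n$ are non-negative and superadditive. Hence $\chi_n/n$,
$Q_n/n$ and $\widehat Q_n/n$ converge to their suprema, which are the capacities $C$, $Q$
and $\widehat Q$.

\section{Information densities}
\label{dens}

Let $\bar E=E_0E^n$, where $E_0$ is an arbitrary system used to purify mixed inputs. An
\emph{ensemble} is a finite family of probabilities $p_x$ and unit vectors $\ket{\psi_x}$ on
$AB^n\bar E$. We identify it with the vector
\beq
\ket\Psi=\sum_x\sqrt{p_x}\,\ket x^X\ket x^{X'}\ket{\psi_x}.
\enq
Let $\Pi_i$ project $B_iE_i$ onto the range of the Stinespring isometry, and let
$\Pi=\Pi_1\cdots\Pi_n$. The ensemble is \emph{admissible} if $\Pi\ket\Psi=\ket\Psi$. This
says precisely that each $\ket{\psi_x}$ is the output of $n$ channel uses for some input on
$AA'^nE_0$. An ensemble is of type $(c)$ if $A$ is trivial, and of type $(q)$ if $x$ takes
only one value.

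Define
\beq
\omega:=\sum_x\ket x\bra x^X\otimes\psi_x^{\bar E},\qquad K:=\log\omega-\log\Psi^{B^n}.
\enq
The \emph{information density} $\iota$ is the outcome of measuring $K$ on $\ket\Psi$. Its
variance is denoted by $V$, and its mean is
\beq
\label{mean}
J=H(B^n)_\Psi-H(\bar E|X)_\Psi=H(B^n)_\Psi-H(AB^n|X)_\Psi .
\enq
To compare with Ref.~\cite{sw}, put
\beq
(\rho,\kappa):=\begin{cases}(\Psi^{XB^n},\ \Psi^X\otimes\Psi^{B^n})&\text{for type }(c),\\
(\Psi^{AB^n},\ \one\otimes\Psi^{B^n})&\text{for type }(q).\end{cases}
\enq
The Schmidt decomposition gives
$f(\psi_x^{\bar E})\ket{\psi_x}=f(\psi_x^{AB^n})\ket{\psi_x}$ for any function $f$.
Therefore, for all real $\theta$,
\beq
\label{petz}
\E\,\e^{\theta\iota}=\tr\rho^{1+\theta}\kappa^{-\theta},\qquad
V=\tr\rho(\log\rho-\log\kappa)^2-J^2 .
\enq
So $\iota$ has the law of the Nussbaum--Szko{\l}a log-likelihood ratio of $(\rho,\kappa)$
\cite{ns}, and $V$ is the variance that is maximized in Ref.~\cite{sw}. The mean is
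$I(X;B^n)$ for type $(c)$ and $I(A\rangle B^n)$ for type $(q)$. We write $b_n$ for its
maximum over the admissible ensembles of the given type, so that $b_n=\chi_n$ or $b_n=Q_n$.

\subsection{Variance at an optimal input}

We first collect the estimates that concern a single channel use.

\begin{lemma}
\label{site}
For any subsystem $Y$, the entropy $H(Y)_\Psi$ is continuously differentiable on the unit
sphere, with derivative $-2\,\mathrm{Re}\bra v\log\Psi^Y\ket\Psi$ in a tangent direction
$\ket v$. Let $D$ be a further subsystem, and put $\lambda=\log(2|D|)$ and
$R_z=(\Psi^Y)^{-z}(\Psi^{DY})^z$. Then:
\begin{enumerate}
\item[(i)] $\|(\log\Psi^{DY}-\log\Psi^Y)\ket\Psi\|\le\lambda$.
\item[(ii)] If $0<|z|\le1/6$, then $\|(R_z-\one)\ket\Psi\|\le|z|(\lambda+2)\e^{|z|\lambda}$.
If also $z>0$, then $\|R_z\|\le|D|^z$.
\item[(iii)] If $\ket{\Psi'}$ is a unit vector with $\langle\Psi|\Psi'\rangle=\cos\alpha$,
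$\alpha\in[0,\pi/2]$, then $|H(D|Y)_\Psi-H(D|Y)_{\Psi'}|\le2\lambda\alpha$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{lemmas}. Below, $B_{-i}$ and $\bar E_{-i}$ stand for $B^n$
and $\bar E$ with the $i$th channel use left out.

\begin{theorem}
\label{optimal}
An admissible ensemble of either type with $J=b_n$ satisfies
\beq
V\le n\log^2(4|B||E|)\le\ell^2n .
\enq
\end{theorem}
\begin{proof}
Let $\ket v=\Pi(K-J)\ket\Psi$. This vector is orthogonal to $\ket\Psi$, and
$\ket\Psi+t\ket v$, once normalized, is an admissible ensemble of the same type. Since
$J=H(B^n)-H(X\bar E)+H(X)$, Lemma \ref{site} shows that its mean has derivative
$2\,\mathrm{Re}\bra vK\ket\Psi=2\|v\|^2$ at $t=0$. Optimality forces $\ket v=0$.

Let $K_i=\log\Psi^{X\bar E_{-i}}-\log\Psi^X-\log\Psi^{B_{-i}}$. This operator does not act
on $B_iE_i$, and hence $(\one-\Pi_i)(K_i-J)\ket\Psi=0$. We get
\begin{align}
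V&\stackrel a=\|(\one-\Pi)(K-J)\ket\Psi\|^2
\stackrel b\le\sum_{i=1}^n\|(\one-\Pi_i)(K-J)\ket\Psi\|^2\\
&=\sum_{i=1}^n\|(\one-\Pi_i)(K-K_i)\ket\Psi\|^2
\stackrel c\le n\left[\log(2|E|)+\log(2|B|)\right]^2,
\end{align}
where $a$ uses $\ket v=0$, and $b$ holds because the $\Pi_i$ are commuting projectors. In
$c$ we apply Lemma \ref{site}(i) to $(D,Y)=(E_i,X\bar E_{-i})$ and to
$(D,Y)=(B_i,B_{-i})$.
\end{proof}

\subsection{Bounds for arbitrary inputs}

Away from the optimum we use the following one-sided estimate.

\begin{theorem}
\label{mgf}
For an admissible ensemble of either type and $0<\theta<1/2$,
\beq
\label{upper}
\log\E\,\e^{\theta\iota}\le\theta b_n+\frac{4\theta^2}{1-\theta}\,\ell^2n .
\enq
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{mgfproof}.
\end{proof}

It has two consequences. The first needs \eqref{upper} for arbitrarily small $\theta$, where
it carries more information than the tail bound that it implies.

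\begin{theorem}
\label{bd}
Consider an admissible ensemble of either type. Suppose that a number $a$ satisfies
\beq
\label{lower}
\log\E\,\e^{-\theta\iota}\le-\theta a+\frac{4\theta^2}{1-\theta}\,\ell^2n
\qquad\text{for }0<\theta<1/2 .
\enq
Then $a\le J\le b_n$ and $\sqrt V\le\sqrt{(b_n-J)(J-a)}+10\,\ell\sqrt n$.
\end{theorem}
\begin{proof}
Let $s=3\ell\sqrt n$, so that $s\ge18$. By \eqref{upper} and \eqref{lower},
\beq
\label{two}
\E\,\e^{\theta(\iota-b_n)}\le\e^{\theta^2s^2/2},\qquad
\E\,\e^{\theta(a-\iota)}\le\e^{\theta^2s^2/2}\qquad\text{for }0<\theta\le1/s .
\enq
Letting $\theta\to0$ gives $a\le J\le b_n$. Put $W=b_n-a$ and $\delta=b_n-J$. From here on
we use only \eqref{two}, which is symmetric under reflection, and so we may assume that
$\delta\le W/2$.

Let $U=\max\{\iota-b_n,-W\}$ and $\varphi(y)=\e^y-1-y$. The function $\varphi$ decreases on
the negative axis and satisfies $\varphi(y)\ge y^2/(2+\max\{-y,0\})$. For $y=-t<0$, this is
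the inequality $\e^{-t}\ge(2-t)/(2+t)$. Hence, for $0<\theta\le 1/s$,
\beq
\frac{\theta^2\,\E U^2}{2+\theta W}\le\E\,\varphi\big(\theta(\iota-b_n)\big)
\le\e^{\theta^2s^2/2}-1+\theta\delta\le\tfrac23\theta^2s^2+\theta\delta .
\enq
Choose $\theta=s^{-1}\sqrt{2\delta/W}$, or let $\theta\to0$ if $\delta=0$. This gives
\beq
\E U^2\le\delta W+\tfrac{5\sqrt2}3s\sqrt{\delta W}+\tfrac43s^2
\le\big(\sqrt{\delta W}+1.2\,s\big)^2 .
\enq
Next, $U-(\iota-b_n)=(a-\iota)^+$. Since $(y^+)^2\le4\e^{y-2}$, the second bound in
\eqref{two} at $\theta=1/s$ gives $\E[(a-\iota)^+]^2\le4\e^{-3/2}s^2\le s^2$. By the
triangle inequality in $L^2$,
\beq
V=\E(\iota-b_n)^2-\delta^2\le\big(\sqrt{\delta W}+2.2\,s\big)^2-\delta^2
\le\Big(\sqrt{\delta(W-\delta)}+\tfrac{10}3s\Big)^2,
\enq
where the last step uses $W\le2(W-\delta)$.
\end{proof}

The second consequence will give the converses. For $\eps\in(0,1)$, let
\beq
\Lambda:=\log\frac1{1-\eps},\qquad\Delta(n,\eps):=4\ell\sqrt{n\Lambda}+3\Lambda .
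\enq

\begin{lemma}
\label{test}
Let $(\rho,\kappa)$ come from an admissible ensemble of either type. If $0\le T\le\one$,
$\tr T\rho\ge1-\eps$ and $\tr T\kappa=1/M$, then $\log M\le b_n+\Delta(n,\eps)$.
\end{lemma}
\begin{proof}
As in Ref.~\cite{sw}, we use the fact that $\tr\rho^{1+\theta}\kappa^{-\theta}$ does not
increase under a measurement when $0<\theta\le1$ \cite{petz}. The measurement
$\{T,\one-T\}$ gives $(1-\eps)^{1+\theta}M^\theta\le\E\,\e^{\theta\iota}$. With
$u=\theta/(1-\theta)$, Theorem \ref{mgf} turns this into
\beq
\log M\le b_n+4u\ell^2n+(2+1/u)\Lambda .
\enq
This holds for $0<u<1$, and by continuity for $u=1$. Take
$u=\min\{1,\sqrt{\Lambda/(4\ell^2n)}\}$.
\end{proof}

\section{Classical information over quantum channel}
\label{class}

\subsection{Information processing task and variance}

Alice encodes one of $M$ equally likely messages into a state of $A'^n$, which may be
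entangled, and Bob measures $B^n$ to guess the message. Let $M^{(c)}(n,\eps)$ be the largest
$M$ for which the average probability of error can be kept at most $\eps$.

Let $\cA_n^{(c)}$ be the supremum of $V$ over all input ensembles. Over product ensembles
the supremum is linear in $n$ \cite{sw}. Without that restriction we have the following.

\begin{theorem}
\label{cvar}
Every input ensemble for $n$ uses satisfies
\beq
\label{cbd}
\sqrt V\le\sqrt{(\chi_n-J)J}+10\,\ell\sqrt n,\qquad J=I(X;B^n).
\enq
Moreover,
\beq
\frac{\chi_n}2-\log2\le\sqrt{\cA_n^{(c)}}\le\frac{\chi_n}2+10\,\ell\sqrt n,
\qquad\text{and so}\qquad\lim_{n\to\infty}\frac{\cA_n^{(c)}}{n^2}=\frac{C^2}4 .
\enq
\end{theorem}
\begin{proof}
By \eqref{petz}, $\E\,\e^{-\iota}\le\tr\kappa=1$. Jensen's inequality then gives
\eqref{lower} with $a=0$, and Theorem \ref{bd} gives \eqref{cbd}. Maximizing over $J$ gives
the upper bound on $\cA_n^{(c)}$.

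For the lower bound, use an optimal ensemble with probability $1/2$, and one new letter with
an arbitrary input state with probability $1/2$. Given $x$, the mean of $\iota$ is the
relative entropy $D(\psi_x^{B^n}\|\Psi^{B^n})$. Its average over the optimal ensemble is at
least $\chi_n$, since such an average is smallest when the second argument is that
ensemble's own average output. For the new letter it is at most $\log2$, since
$\psi_x^{B^n}\le2\Psi^{B^n}$. Finally, the standard deviation of an equal mixture of two
laws is at least half the difference of their means.
\end{proof}

\subsection{Wolfowitz bounds}

\begin{theorem}
\label{ccode}
For every channel, every $n$ and every $\eps\in(0,1)$,
\beq
\chi_n-3\ell\sqrt{n/\eps}\le\log M^{(c)}(n,\eps)\le\chi_n+\Delta(n,\eps).
\enq
\end{theorem}
\begin{proof}
For the upper bound, let $X$ be the message and let $\{T_x\}$ be Bob's measurement. Lemma
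\ref{test} applies with $T=\sum_x\ket x\bra x\otimes T_x$.

For the lower bound, take an optimal ensemble with outputs $\rho_x$ and average output
$\bar\rho$. We use two known results. For any real $r$, Li's construction
\cite[Sec.~3.2]{li}, applied to each pair $(\rho_x,\bar\rho)$, gives projectors $T_x$ with
\beq
\tr\rho_x(\one-T_x)\le\Pr\{\iota<r\,|\,x\},\qquad\tr\bar\rho\,T_x\le\e^{-r}.
\enq
The random coding bound of Hayashi and Nagaoka \cite{hn} gives, for any such tests, a code
with $M$ messages whose average error is at most
\beq
\sum_xp_x\left[2\,\tr\rho_x(\one-T_x)+4M\,\tr\bar\rho\,T_x\right]
\le2\Pr\{\iota<r\}+4M\e^{-r}.
\enq
Choose $r=\chi_n-2\ell\sqrt{n/\eps}$. By Theorem \ref{optimal} and Chebyshev's inequality,
$\Pr\{\iota<r\}\le\eps/4$. A single message can always be sent, and so
$M=\max\{1,\lfloor\eps\e^r/8\rfloor\}\ge\eps\e^r/16$ is achievable. The claim follows from
$\log(16/\eps)\le3/\sqrt\eps\le\ell\sqrt{n/\eps}$.
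\end{proof}

The order $\sqrt n$ cannot be improved in general, as is seen from any classical channel of
positive dispersion \cite{strassen}.

\section{Quantum information over quantum channel}
\label{quant}

\subsection{Information processing task and variance}

Alice holds a system $S$ of dimension $M$, which is in a maximally entangled state
$\ket\phi$ with a reference. She maps $S$ to $A'^n$ by a quantum operation, and Bob maps
$B^n$ to a system $\hat S$. Let $M^{(q)}(n,\eps)$ be the largest $M$ for which the final
state $\varrho$ of the reference and $\hat S$ can have fidelity
$\bra\phi\varrho\ket\phi\ge1-\eps$. No classical communication or entanglement is provided.

The maximum variance over inputs on $AA'^n$ depends on which inputs are allowed, and we
treat two natural choices. Let $\cA_n^{(q)}$ be the supremum of $V$ over pure inputs. Let
$\bar\cA_n^{(q)}$ be the supremum over all inputs, pure or mixed, with $|A|=|A'|^n$.

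\begin{theorem}
\label{qvar}
Every pure input for $n$ uses satisfies
\beq
\label{qbd}
\sqrt V\le\sqrt{(Q_n-J)(J+\widehat Q_n)}+10\,\ell\sqrt n,\qquad J=I(A\rangle B^n).
\enq
A mixed input satisfies the same bound with $\log|A|$ in place of $\widehat Q_n$. Moreover,
\beq
\label{qmax}
\frac{Q_n+\widehat Q_n}2-\log2\le\sqrt{\cA_n^{(q)}}
\le\frac{Q_n+\widehat Q_n}2+10\,\ell\sqrt n ,
\enq
and the same holds for $\bar\cA_n^{(q)}$ with $n\log|A'|$ in place of $\widehat Q_n$. Hence
\beq
\lim_{n\to\infty}\frac{\cA_n^{(q)}}{n^2}=\frac{(Q+\widehat Q)^2}4,\qquad
\lim_{n\to\infty}\frac{\bar\cA_n^{(q)}}{n^2}=\frac{(Q+\log|A'|)^2}4 .
\enq
If $Q=\widehat Q=0$, then $\cA_n^{(q)}\le n\log^2(4|B||E|)$ for all $n$.
\end{theorem}
\begin{proof}
For a pure input, $E_0$ is trivial and $K=\log\Psi^{E^n}-\log\Psi^{B^n}$. Thus $-\iota$ is
the information density of the same input for the complementary channel, which has the same
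$\ell$. Theorem \ref{mgf} for that channel is \eqref{lower} with $a=-\widehat Q_n$. For a
mixed input, $\E\,\e^{-\iota}\le\tr\kappa=|A|$, which gives \eqref{lower} with
$a=-\log|A|$. Theorem \ref{bd} now yields \eqref{qbd} and the upper bound in \eqref{qmax},
together with their versions for mixed inputs.

For the lower bounds, let $\varrho=(\varrho_++\varrho_-)/2$ be a mixture of two states. For
every subsystem $Y$,
\beq
\label{mix}
0\le-\tr\varrho_\pm^Y\log\varrho^Y-H(Y)_{\varrho_\pm}
=D(\varrho_\pm^Y\|\varrho^Y)\le\log2 .
\enq
So the mean of $\log\varrho^Y-\log\varrho^{B^n}$ in $\varrho_\pm$ is within $\log2$ of
$J_\pm:=H(B^n)_{\varrho_\pm}-H(Y)_{\varrho_\pm}$. Its standard deviation in $\varrho$ is
therefore at least $(J_+-J_-)/2-\log2$.

For $\cA_n^{(q)}$, take $Y=E^n$, and let $\varrho_\pm$ be the outputs on $B^nE^n$ of two
states of $A'^n$ with $J_+=Q_n$ and $J_-=-\widehat Q_n$. The required input is a
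purification of the average of these two states. For $\bar\cA_n^{(q)}$, take $Y=AB^n$, and
mix an optimal pure input with a product input whose $A$ part is maximally mixed. The latter
has $J_-=-n\log|A'|$.

If $Q=\widehat Q=0$, then $Q_n=\widehat Q_n=0$. Every pure input then has $J=0=Q_n$, and
Theorem \ref{optimal} applies to it.
\end{proof}

Thus the condition of Ref.~\cite{sw} holds over pure inputs if and only if
$Q=\widehat Q=0$. Over mixed inputs with $|A|=|A'|^n$, it fails whenever $|A'|\ge2$. On the
other hand, \eqref{qbd} gives $V=o(n^2)$ for any sequence of pure inputs with $J/n\to Q$.

The first term in \eqref{qbd} is sharp over its whole range. Mixing with fixed weights $w$
and $1-w$ only changes the constant in \eqref{mix}. Together with \eqref{qbd}, this gives
pure inputs with $J/n\to wQ-(1-w)\widehat Q$ and $V/n^2\to w(1-w)(Q+\widehat Q)^2$.

\subsection{Wolfowitz bounds}

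We need a one-shot coding bound in terms of $\iota$. The following is a variant of the usual
decoupling bound for Gaussian random codes \cite{hsw,dbwr}, and it is proved in Appendix
\ref{lemmas}. More refined one-shot bounds can be found in Refs.~\cite{can-wilde,cheng}.

\begin{lemma}
\label{oneshot}
Let $\iota$ be the information density of a pure input. For any real $r$ and any positive
integer $M$, there is a code of dimension $M$ with fidelity at least $1-4\eta^2$, where
\beq
\eta=2\left[\E\,(1+\e^{\iota-r})^{-2}\right]^{1/2}+(M\e^{-r})^{1/4}.
\enq
\end{lemma}

\begin{theorem}
\label{qcode}
For every channel, every $n$ and every $\eps\in(0,1)$,
\beq
Q_n-13\,\ell\sqrt{n/\eps}\le\log M^{(q)}(n,\eps)\le Q_n+\Delta(n,\eps).
\enq
\end{theorem}
\begin{proof}
For the upper bound, let $A$ be the reference, and let $T$ be the image of
$\ket\phi\bra\phi$ under the adjoint of Bob's decoder. Then $\tr T\rho$ is the fidelity and
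$\tr_AT=\one/M$. Hence $\tr T\kappa=1/M$, and Lemma \ref{test} applies.

For the lower bound, take a pure input with $J=Q_n$, and put
\beq
t=\tfrac12\log(128/\eps),\qquad r=Q_n-\ell\sqrt{128n/\eps}-t .
\enq
Theorem \ref{optimal} and Chebyshev's inequality give
\beq
\E\,(1+\e^{\iota-r})^{-2}\le\Pr\{\iota<r+t\}+\e^{-2t}\le\eps/64 .
\enq
If $M\le\eps^2\e^r/256$, then $4\eta^2\le\eps$ in Lemma \ref{oneshot}. Since $M=1$ is always
achievable, we get $M^{(q)}(n,\eps)\ge\eps^2\e^r/512$. It remains to note that
$t+\log(512/\eps^2)\le9/\sqrt\eps\le1.5\,\ell\sqrt{n/\eps}$ and that $\sqrt{128}+1.5<13$.
\end{proof}

Here the qubit dephasing channel shows that the order $\sqrt n$ cannot be improved in
general \cite{tbr}. The upper bounds in Theorems \ref{ccode} and \ref{qcode} also hold with
$nC$ and $nQ$ in place of $\chi_n$ and $Q_n$. We make no such claim for the lower bounds.

\subsection{Variance of the quantum erasure channel for arbitrary pure inputs}

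Consider the channel that erases a $d$-dimensional input with probability $p$, where
$d\ge2$. Here $|B|=|E|=d+1$, the capacity is $Q=(1-2p)^+\log d$ \cite{bds}, and the
complement is the erasure channel with probability $1-p$. Theorem \ref{qvar} gives
\beq
\lim_{n\to\infty}\frac{\cA_n^{(q)}}{n^2}=\frac{(1-2p)^2\log^2d}4 .
\enq
The limit vanishes only at $p=1/2$, and there we can say more.

\begin{theorem}
For the erasure channel with $p=1/2$ and every $n$,
\beq
n\log^2d\le\cA_n^{(q)}\le n\log^2(2d).
\enq
\end{theorem}
\begin{proof}
Let $\ket\xi$ be a pure input. For $G\subseteq\{1,\dots,n\}$, let $\xi^G$ be its marginal on
the channel inputs in $G$. The output is a sum of $2^n$ orthogonal terms of equal weight,
one for each set $G$ of inputs that reach Bob. On the term labelled by $G$, the operator $K$
acts as $\log\xi^{G^c}-\log\xi^G$. Since $J=0$, we have, for a uniformly random $G$,
\beq
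V=\E\|v(G)\|^2,\qquad v(G):=(\log\xi^{G^c}-\log\xi^G)\ket\xi .
\enq
Now $v(G^c)=-v(G)$, and so $\E\,v(G)=0$. Two applications of Lemma \ref{site}(i) give
$\|v(G\triangle\{i\})-v(G)\|\le2\log(2d)$. The Poincar\'e inequality on the discrete cube,
applied to each coordinate of $v$, yields
\beq
V\le\frac14\sum_{i=1}^n\E\|v(G\triangle\{i\})-v(G)\|^2\le n\log^2(2d).
\enq
For the maximally entangled input, $v(G)=(2|G|-n)\log d\,\ket\xi$ and $V=n\log^2d$.
\end{proof}

For this channel the first term of \eqref{qbd} vanishes, while $\ell=6+2\log(d+1)$. Hence
the remainder $10\,\ell\sqrt n$ has the right order both in $n$ and in the dimension.

\appendix

\section{Proof of Lemmas}
\label{lemmas}

\begin{proof}[Proof of Lemma \ref{site}]
Write $\ket\Psi$ as a matrix $N$ with $NN^\dagger=\Psi^Y$. Then
\beq
H(Y)_\Psi=\tfrac12\tr f\begin{pmatrix}0&N\\N^\dagger&0\end{pmatrix},\qquad
f(t)=-t^2\log t^2 .
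\enq
The function $f$ is continuously differentiable on the real line, including at $0$. So the
trace function is continuously differentiable, and its derivative is
$-2\,\mathrm{Re}\bra v(\log\Psi^Y+\one)\ket\Psi$. The term with $\one$ vanishes for a
tangent vector.

Let $d=|D|$. Write the spectral decompositions $\Psi^{DY}=\sum_j\mu_jP_j$ and
$\one\otimes\Psi^Y=\sum_k\nu_kP'_k$, keeping only the positive eigenvalues. The vectors
$P'_kP_j\ket\Psi$ are mutually orthogonal, have squared norms $\mu_j\tr P_jP'_k$, and add up
to $\ket\Psi$. Let $L$ take the value $\log(\mu_j/\nu_k)$ with probability
$\mu_j\tr P_jP'_k$. Then
\beq
\|(\log\Psi^{DY}-\log\Psi^Y)\ket\Psi\|^2=\E L^2,\qquad
\|(R_z-\one)\ket\Psi\|^2=\E(\e^{zL}-1)^2 .
\enq
The standard inequality $\Psi^{DY}\le d\,\one\otimes\Psi^Y$ gives
$\E\,\e^L=\tr(\Psi^{DY})^2(\Psi^Y)^{-1}\le d$. We also have
$\E\,\e^{-L}\le\tr(\one\otimes\Psi^Y)=d$.

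(i) Since $\cosh\sqrt y$ is convex in $y\ge0$, we have
$\cosh\sqrt{\E L^2}\le\E\cosh L\le d$. Hence $\sqrt{\E L^2}\le\log(2d)$.

(ii) By Markov's inequality, $\Pr\{|L|>\lambda+t\}\le\e^{-t}$. So $|L|$ is stochastically
dominated by $\lambda+Z$, where $Z$ is exponential with mean one. With $y=|z|\le1/6$,
\beq
\E(\e^{yZ}-1)^2=\frac{2y^2}{(1-y)(1-2y)}\le4y^2 .
\enq
Using $|\e^{zL}-1|\le\e^{y|L|}-1$ and the triangle inequality in $L^2$, we get
\beq
\sqrt{\E(\e^{zL}-1)^2}\le(\e^{y\lambda}-1)+2y\,\e^{y\lambda}\le y(\lambda+2)\e^{y\lambda}.
\enq
For $z>0$, operator monotonicity gives
$(\Psi^{DY})^{2z}\le d^{2z}\,\one\otimes(\Psi^Y)^{2z}$, which implies $\|R_z\|\le d^z$.

(iii) Join the two vectors by a great circle of length $\alpha$. By the derivative formula
and (i), the derivative of $H(D|Y)$ along it is at most $2\lambda$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma \ref{oneshot}]
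Let $\ket\xi$ be the input on $AA'^n$, let $\ket\psi$ be its output, and put
$\sigma=\psi^{B^n}$ and $\tau=\psi^{E^n}$. Define
\beq
\ket{\tilde\psi}=(1+\e^{r-K})^{-1}\ket\psi,\qquad
\delta=\|\ket\psi-\ket{\tilde\psi}\|=\left[\E\,(1+\e^{\iota-r})^{-2}\right]^{1/2}.
\enq
The identity $(1+\e^{-y})^{-1}=\frac12\e^{y/2}\int\e^{ity}\,\mathrm{sech}(\pi t)\,dt$ gives
\beq
\tau^{-1/2}\ket{\tilde\psi}=\tfrac12\e^{-r/2}\int\e^{-itr}\,\tau^{it}\sigma^{-1/2-it}
\ket\psi\,\mathrm{sech}(\pi t)\,dt .
\enq
The $B^n$ marginal of $\tau^{it}\sigma^{-1/2-it}\ket\psi$ is a projector, so its Schmidt
coefficients across $B^n:AE^n$ are at most one. The largest Schmidt coefficient is a norm,
and $\int\mathrm{sech}(\pi t)\,dt=1$. Hence
$\tau^{-1/2}\tilde\psi^{AE^n}\tau^{-1/2}\le\e^{-r}\one$. Since $\|\tilde\psi\|\le1$, the
operator $\Omega=\tau^{-1/4}\tilde\psi^{AE^n}\tau^{-1/4}$ satisfies
$\tr\Omega^2\le\e^{-r}$.

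Let $R$ be a reference of dimension $M$, with maximally mixed state $\pi^R$. Let
$\Gamma:A\to R$ have independent centred complex Gaussian entries of variance $1/M$. Then
$\E\,\Gamma^\dagger\Gamma=\one$, and Wick's formula gives
$\E\|\Gamma\Omega\Gamma^\dagger-\pi^R\otimes\tr_A\Omega\|_2^2=\tr\Omega^2$. By H\"older's
inequality, $\|N\|_1\le\sqrt M\|\tau^{-1/4}N\tau^{-1/4}\|_2$ for any $N$ supported on
$R\otimes\mathrm{supp}\,\tau$. Therefore
\beq
\label{dec}
\E\big\|\Gamma\tilde\psi^{AE^n}\Gamma^\dagger-\pi^R\otimes\tilde\psi^{E^n}\big\|_1
\le\sqrt{M\e^{-r}} .
\enq
Let $\beta$ be the Bures distance between positive matrices, that is, the least distance
between their purifications. It is a metric, and $\beta(N,N')^2\le\|N-N'\|_1$. Replacing
$\tilde\psi$ by $\psi$ moves each of the two matrices in \eqref{dec} by at most $\delta$ on
average in this metric. So there is a $\Gamma$ with
\beq
\beta\big(\Gamma\psi^{AE^n}\Gamma^\dagger,\ \pi^R\otimes\tau\big)
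\le2\delta+(M\e^{-r})^{1/4}=\eta .
\enq

By Uhlmann's theorem, an isometry on $B^n$ maps $\Gamma\ket\psi$ to within $\eta$ of
$\ket\phi^{R\hat S}\otimes\ket\zeta$, where $\ket\zeta$ purifies $\tau$. This isometry
defines the decoder. The $R$ marginal of $\Gamma\ket\xi$ is also within Bures distance
$\eta$ of $\pi^R$. Hence, for a large enough $E_0$, some purification of $\pi^R$ on
$RA'^nE_0$ is within $\eta$ of $\Gamma\ket\xi\otimes\ket0$. This purification is obtained
from $\ket\phi^{RS}$ by an isometry from $S$ to $A'^nE_0$, which defines the encoder. The
final vector of the protocol is within $2\eta$ of
$\ket\phi\otimes\ket\zeta\otimes\ket0$, and so the fidelity is at least $1-4\eta^2$.
\end{proof}

\section{Proof of Theorem \ref{mgf}}
\label{mgfproof}

Put $u=\theta/(1-\theta)\in(0,1)$ and $z=u/2$, and drop the letters with $p_x=0$. Let
$\sigma$ range over the states whose support equals that of $\Psi^{B^n}$. Let each $\tau_x$
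range over the states supported in the support of $\psi_x^{\bar E}$. Define
\beq
f(\sigma,\tau)=\sum_xp_x\bra{\psi_x}\sigma^{-u}\otimes\tau_x^u\ket{\psi_x},\qquad
\e^g=\inf_\sigma\max_\tau f(\sigma,\tau).
\enq
For type $(q)$, this is the variational expression for the sandwiched conditional entropy in
Ref.~\cite{mdsft}. Steps 1 to 3 prove that
\beq
\label{gbound}
g\le u\,(b_n+4u\ell^2n),
\enq
and Step 4 relates $g$ to $\iota$.

\medskip\noindent{\bf Step 1: the tilted ensemble.}
We can write $f(\sigma,\tau)=\sum_xp_x\tr Z_x\tau_x^u$, where $Z_x$ is the $\bar E$ marginal
of $\sigma^{-z}\ket{\psi_x}$. It has the same support as $\psi_x^{\bar E}$. By H\"older's
inequality, the maximum over $\tau$ is attained at $\tau_x\propto Z_x^{1/(1-u)}$ and equals
$\bar f(\sigma)=\sum_xp_x\|Z_x\|_{1/(1-u)}$. This is a smooth function of $\sigma$. Taking
each $\tau_x$ maximally mixed shows that $\bar f(\sigma)$ is at least a positive multiple of
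$\tr\Psi^{B^n}\sigma^{-u}$. So $\bar f$ diverges at the boundary and attains its infimum.

From now on, $\sigma$ is a minimizer and $\tau$ is the corresponding maximizer. The smooth
function $\bar f(\cdot)-f(\cdot,\tau)$ is non-negative and vanishes at $\sigma$. Hence
$\sigma$ is also a stationary point, at fixed trace, of $f(\cdot,\tau)=\tr N(\cdot)^{-u}$.
Here $N$ is the average over $x$ of the $B^n$ marginals of $\tau_x^z\ket{\psi_x}$. In an
eigenbasis of $\sigma$, the gradient is the entrywise product of $N$ with the matrix of
divided differences of $t^{-u}$, none of which is zero. The gradient must be a multiple of
the identity, and this forces $N\propto\sigma^{1+u}$.

Define an ensemble $\ket\Phi$, with probabilities $q_x$ and unit vectors $\ket{\phi_x}$, by
\beq
\label{tilt}
\sqrt{q_x}\,\ket{\phi_x}=\e^{-g/2}\sqrt{p_x}\;\sigma^{-z}\otimes\tau_x^z\,\ket{\psi_x}.
\enq
It has the same type as $\ket\Psi$ but need not be admissible. The relations
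$N\propto\sigma^{1+u}$ and $Z_x\propto\tau_x^{1-u}$ show that
\beq
\Phi^{B^n}=\sigma,\qquad\phi_x^{\bar E}=\tau_x .
\enq
Let $J(\Phi)$ be the quantity \eqref{mean} for this ensemble. Inverting \eqref{tilt} and
using Jensen's inequality, we get
\beq
\label{jensen}
\e^{-g}=\sum_xq_x\bra{\phi_x}\sigma^u\otimes\tau_x^{-u}\ket{\phi_x}\ge\e^{-uJ(\Phi)}.
\enq
To prove \eqref{gbound}, it now suffices to show that $J(\Phi)\le b_n+4u\ell^2n$. This is
immediate if $u\ge1/(4\ell)$, since $J(\Phi)\le n\log|B|$ and $b_n\ge0$. In Steps 2 and 3 we
therefore assume that $u<1/(4\ell)$. Then $z\ell<1/8$, and in particular $z<1/6$.

\medskip\noindent{\bf Step 2: each channel use is nearly admissible.}
Since $\Phi^{X\bar E}=\sum_xq_x\ket x\bra x\otimes\tau_x$, Eq.~\eqref{tilt} gives
\beq
(\Phi^{B^n})^z(\Phi^{X\bar E})^{-z}\ket\Phi
=\e^{-g/2}\sum_xq_x^{-z}\sqrt{p_x}\,\ket x\ket x\ket{\psi_x}.
\enq
This vector lies in the range of $\Pi_i$, and it stays there under any operator that does
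not act on $B_iE_i$. Put
\beq
R_B=(\Phi^{B_{-i}})^{-z}(\Phi^{B^n})^z,\qquad
R_E=(\Phi^{X\bar E_{-i}})^z(\Phi^{X\bar E})^{-z}.
\enq
These two operators act on disjoint systems, and so $R_BR_E\ket\Phi$ lies in the range of
$\Pi_i$. With $\lambda_B=\log(2|B|)$ and $\lambda_E=\log(2|E|)$, we obtain
\begin{align}
\delta_i:=\|(\one-\Pi_i)\ket\Phi\|&\le\|(R_BR_E-\one)\ket\Phi\|\\
&\le\|R_B\|\,\|(R_E-\one)\ket\Phi\|+\|(R_B-\one)\ket\Phi\|\\
\label{leak}
&\stackrel a\le z(\lambda_B+\lambda_E+4)\,\e^{z(\lambda_B+\lambda_E)}
\stackrel b\le\tfrac12\e^{1/8}u\ell ,
\end{align}
where $a$ is Lemma \ref{site}(ii), and $b$ uses $\lambda_B+\lambda_E+4\le\ell$.

\medskip\noindent{\bf Step 3: repairing one use at a time.}
Let $F_i$ be the direct sum of a line spanned by $\ket0$ and a copy of $B_iE_i$. Fix a unit
vector $\ket s$ in the range of $\Pi_i$. Define an isometry from $B_iE_i$ to $B_iE_iF_i$ by
\beq
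U_i\ket v=\Pi_i\ket v\otimes\ket0^{F_i}+\ket s\otimes\big[(\one-\Pi_i)\ket v\big]^{F_i}.
\enq
Apply $U_1,\dots,U_n$ to $\ket\Phi$ in turn, and count each $F_i$ as a part of $E_0$. The
result is an admissible ensemble of the same type, so its mean is at most $b_n$.

The $i$th step leaves the state of the systems outside $B_iE_i$ unchanged. In particular, it
preserves $\delta_j$ for $j\ne i$. It also preserves the bracketed term in
\beq
J=H(B_i|B_{-i})-H(B_i|XAB_{-i})+\big[H(B_{-i})-H(AB_{-i}|X)\big].
\enq
The vector after this step has overlap $1-\delta_i^2$ with the vector before it, tensored
with $\ket0^{F_i}$. The angle between them is
$2\arcsin(\delta_i/\sqrt2)\le\pi\delta_i/2$. By Lemma \ref{site}(iii), each of the first two
terms changes by at most $\pi\lambda_B\delta_i$. Summing over $i$ and using \eqref{leak}, we
get
\beq
J(\Phi)\le b_n+2\pi\lambda_B\sum_{i=1}^n\delta_i\le b_n+\pi\e^{1/8}u\ell^2n
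\le b_n+4u\ell^2n .
\enq
Together with \eqref{jensen}, this proves \eqref{gbound}.

\medskip\noindent{\bf Step 4: return to the information density.}
For type $(q)$, this step also follows from the comparisons between conditional entropies in
Ref.~\cite{tbh}. The following argument covers both types. We work on the supports of
$\omega$ and $\Psi^{B^n}$. Let
\beq
K'=\log\omega-\log\sigma,\qquad m=\E\,\e^{\theta\iota}=\|\e^{\theta K/2}\ket\Psi\|^2 .
\enq
The choice $\tau_x=\psi_x^{\bar E}$ is allowed in the maximum that defines
$\bar f(\sigma)$, and so $\|\e^{uK'/2}\ket\Psi\|^2\le\e^g$. Consider the entire function
\beq
h(w)=\bra\Psi\e^{[\theta+(1-\theta)w]K/2}\,\e^{(u-w)K'/2}\ket\Psi .
\enq
It is bounded on the strip $0\le\mathrm{Re}\,w\le1$, and $h(u)=m$.

On the line $\mathrm{Re}\,w=0$, the Cauchy--Schwarz inequality gives
$|h(w)|\le m^{1/2}\e^{g/2}$. On the line $\mathrm{Re}\,w=1$, insert $\e^{-K'/2}\e^{K'/2}$
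between the two exponentials. For every real $t$,
\beq
\big\|\e^{-K'/2}\e^{(1/2+it)K}\ket\Psi\big\|^2
=\big\|\sigma^{1/2}(\Psi^{B^n})^{-1/2-it}\ket\Psi\big\|^2=\tr\sigma=1,
\enq
and hence $|h(w)|\le\e^{g/2}$ on that line. The three-lines theorem now gives
$m\le m^{(1-u)/2}\e^{g/2}$, that is, $\log m\le g/(1+u)$. Since $u/(1+u)=\theta$,
Eq.~\eqref{gbound} yields
\beq
\log m\le\theta\,(b_n+4u\ell^2n)=\theta b_n+\frac{4\theta^2}{1-\theta}\,\ell^2n .
\enq
QED.

\end{document}
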